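\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assO}{Assumption O}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}

\title{Counterfactual Robustness from Local Fit\\ under Conditionally I.I.D.\ Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask when in-sample fit justifies a discrete choice model's predictions outside the support of the data. Utility is linear in characteristics with random coefficients, and shocks are i.i.d.\ across products from an arbitrary continuous distribution that may differ across consumers. Suppose there are at least three products and no outside option, and demand is observed on an open set, however small, containing a market where all characteristics coincide. We show that any such model that is close to a real-analytic reference model on this set is close to it on every bounded set, with a H\"older bound. Only the reference model must be smooth. If the coefficients have known signs, it suffices that the two leading products coincide, and an outside option is allowed for counterfactuals in which no product surpasses those two. Confidence intervals valid over the whole class therefore shrink at a polynomial rate when the reference model is correct. For welfare in the additive model with a logit reference and at least four products, we obtain an explicit exponent. It is sharp for small supports when the largest counterfactual share is at least twice the average share.
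\end{abstract}

\section{Introduction}

Structural demand models are mostly used to predict what would happen at prices or characteristics that have not been observed. Such predictions seem to rest on the assumed distribution of tastes. A logit model may fit the observed markets perfectly while another distribution fits equally well and predicts something else.

Christensen and Connault (2023), henceforth CC, measure this dependence. They bound a counterfactual over all distributions that fit the data and lie within a divergence $\delta$ of the researcher's specification. The data can show that $\delta$ is too small, but not that it is large enough, so the conclusion depends on a number the researcher must supply. CC also find that requiring shocks to be exchangeable narrows the bounds in a matching model. This raises the question of whether symmetry across alternatives can do the work of $\delta$ altogether.

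This paper shows that it can. We assume that shocks are i.i.d.\ across products given the consumer's type, which is the limit of exchangeability over a large catalog of potential products. Logit, independent probit and their random-coefficient versions have this property, and an experimenter can create it by randomizing assortments. We impose no density, moment or tail conditions. Let $\sigma^*$ be a real-analytic reference demand system, and let $O$ be an open set of observed markets in which products overlap in a sense made precise below. Theorem~\ref{t:main} states that every demand system $\sigma$ in the class satisfies
\[
 \sup_{x\in K}|\sigma(x)-\sigma^*(x)|\le C\Big(\int_O|\sigma-\sigma^*|\Big)^{\alpha}.
\]
Without an outside option $K$ may be any compact set of markets. With one, $K$ is limited to markets in which no product surpasses the overlapping products, as with price increases. Thus a reference model that is right in the sample is right outside it. Any failure of its distributional assumptions that matters for the counterfactual is visible on $O$.

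The reason is that consumers switch between two similar products at every level of utility, so this substitution reveals the whole shock distribution and not only its behavior at one margin. Formally, a $k$th difference of demand in the characteristics of each of two identical products is a weighted integral of the \emph{square} of a $k$th difference of the shock distribution function. Irregularities cannot cancel across utility levels or consumer types. Smoothness of demand at the overlap therefore forces smoothness in markets that are never observed, and a continuation argument does the rest.

Three further results complete the picture. First, mixed logit with normal coefficients need not be analytic, but with at least nine products an exact fit near a symmetric market still determines it within the class (Theorem~\ref{t:mixed}). Second, the main theorem fails if overlap is dropped, if analyticity is weakened to infinite differentiability, or if shocks are exchangeable only over a finite catalog and the resulting error term is omitted (Proposition~\ref{p:fail}). Third, in the additive model with a logit reference and $J\ge4$ products, the bound for consumer surplus holds with any exponent below $\min\{1/2,1/(Js)\}$, where $s$ is the largest counterfactual share. This is true however small the observed neighborhood of the symmetric market. For $s\ge2/J$, no exponent above $1/(Js)$ works for all neighborhoods (Theorem~\ref{t:logit}). These bounds yield confidence intervals that are valid in finite samples, need no $\delta$, and shrink polynomially under the reference model.

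\paragraph{Related literature.}
Bounds on counterfactuals with unknown latent distributions are studied by Norets and Tang (2014), Torgovitsky (2019), Gualdani and Sinha (2023) and CC, and recently by Botosaru, Loh and Muris (2026) and Scheid et al.\ (2026). That work characterizes or estimates identified sets. We give conditions under which the sets collapse outside the support.

Point identification of random-coefficient choice models usually relies on large support (Ichimura and Thompson, 1998; Lewbel, 2000; Berry and Haile, 2009; Fox, 2021). The closest results use, as we do, variation near a market of identical products. Fox, Kim, Ryan and Bajari (2012) identify the distribution of coefficients when shocks are known to be Gumbel. Allen and Rehbeck (2020) allow unknown shocks, independent of the coefficients, and identify moments of the coefficients and derivatives of the surplus function at that market. Passing from such local information to distant markets has, to our knowledge, required analyticity or tail restrictions on \emph{every} candidate model; see also Gaillac and Gautier (2022). Here these properties are required only of the model fitted to the data. McFadden (1974) and Yellott (1977) characterize the Gumbel distribution from logit probabilities at all utility values.

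Several of our tools are classical. A characteristic function that is analytic at the origin is analytic in a strip (Lukacs, 1970, Chapter 7). This gives the exact-fit version of our theorem for additive binary choice and suggested the general argument. Writing a square as an expectation over independent copies goes back at least to Lehmann (1951), and underlies forcing results for graphs (Chung, Graham and Wilson, 1989; Lov\'asz and Szegedy, 2011). Our continuation lemma is a finite-difference form of stable polynomial extrapolation (Demanet and Townsend, 2019).

\paragraph{Outline.}
Section~\ref{s:main} gives the model and the main theorem. Section~\ref{s:interp} examines its conditions and its exponent. Section~\ref{s:inf} covers inference. All proofs are in the appendix.

\section{Extrapolation}\label{s:main}

\subsection{Setup}

A market is a vector $x=(x_1,\dots,x_J)\in\R^{Jd}$ of characteristics of $J$ products. A consumer obtains utility
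\[
 x_j'\beta+U_j
\]
from product $j$ and $U_0\in[-\infty,\infty)$ from an outside option. The value $U_0=-\infty$ means there is no outside option. The distribution of $(\beta,U_0,\dots,U_J)$ does not depend on $x$. Let $\sigma(x)=(\sigma_j(x))_{j=0}^J$ be the choice probabilities, and let $|\cdot|$ denote the maximum norm. We use two classes of models, and write $\sigma\in\M$ if a model in $\M$ generates $\sigma$.

In $\M_\infty$, each consumer has a type $(\beta,U_0,F)$, where $F$ is a continuous distribution function, and $U_1,\dots,U_J$ are i.i.d.\ $F$ given the type. The distribution of types is arbitrary.

In $\M_L$, for finite $L\ge J$, the shocks $U_1,\dots,U_J$ are the first $J$ of $L$ variables that are exchangeable given $(\beta,U_0)$, and utility ties have probability zero in every market. These classes decrease in $L$ and contain $\M_\infty$. The case $L=J$ corresponds to the full exchangeability restriction in CC's Appendix A.1.

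\begin{example}[Standard demand models]
Mixed logit takes $F$ to be Gumbel for every type. The class $\M_\infty$ also lets the scale and shape of $F$ vary across consumers and depend on $\beta$. We call the case $d=1$, $\beta=1$, $U_0=-\infty$ the \emph{additive model}. There $x$ is the vector of mean utilities, as in CC's Example 2.1.
\end{example}

\begin{example}[Random assortments]
A seller has $L$ products. Consumers' valuations of them may have any joint distribution with $(\beta,U_0)$ that produces no ties. The seller displays $J$ products drawn at random without replacement, with independently assigned discounts $x_1,\dots,x_J$. Demand averaged over assortments then belongs to $\M_L$ by design.
\end{example}

\subsection{Overlap}

Demand is observed on a bounded open set $O\subset\R^{Jd}$. Write $\|f\|_O=\int_O|f(x)|\,dx$.

\begin{assO}
One of the following holds for some $x^\circ\in\R^d$.
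\begin{enumerate}
\item[(i)] $J\ge3$, there is no outside option, and $(x^\circ,\dots,x^\circ)\in O$.
\item[(ii)] $J\ge2$, $\beta\ge0$ almost surely, and $O$ contains a market with $x_1=x_2=x^\circ\ge x_l$ for all $l\ge3$.
\end{enumerate}
\end{assO}

Vector inequalities are componentwise. The classes $\M_L$ are understood to carry the restrictions on $(\beta,U_0)$ of the case in force. Let $\mathcal D=\R^{Jd}$ if the outside option is excluded, and $\mathcal D=\{x:x_j\le x^\circ\text{ for all }j\}$ otherwise.

Case (i) holds if every product's characteristics vary freely over a common ball. With $d=1$ and $\beta\ge0$, case (ii) holds after relabeling whenever $O$ is connected and the best-selling product changes within it. Other goods, whose shocks need not follow $F$, can be absorbed into $U_0$ if their characteristics are held fixed.

\subsection{Main Result}

\begin{theorem}\label{t:main}
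Suppose that Assumption O holds and that the demand system $\sigma^*$ is real analytic on $\R^{Jd}$. For every compact $K\subset\mathcal D$ there are $C<\infty$ and $\alpha\in(0,1]$ such that, for all $J\le L\le\infty$ and all $\sigma\in\M_L$,
\[
 \sup_{x\in K}|\sigma(x)-\sigma^*(x)|\le C\big(\|\sigma-\sigma^*\|_O+1/L\big)^\alpha .
\]
\end{theorem}

Analytic demand systems include logit, mixed logit with bounded coefficients, and probit with bounded or normal coefficients. The constants do not depend on the distribution generating $\sigma$.

To state the implication for sensitivity analysis, consider a counterfactual
\begin{equation}\label{e:kappa}
 \kappa(\sigma)=\sum_j\int_K\sigma_j\,d\mu_j ,
\end{equation}
where the $\mu_j$ are finite signed measures. Shares, revenues and surplus changes from price changes have this form. Take bounds on $\kappa$ over the models in $\M_L$ that match $\sigma^*$ on $O$. Their width is $O(L^{-\alpha})$, and it is zero for $L=\infty$. This holds for every neighborhood size, including $\delta=\infty$.

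\begin{remark}
Some restriction on $K$ is unavoidable with an unrestricted outside option. Shocks so low that the product loses to $U_0$ throughout $O$ can be altered without affecting the data, and they matter once the product improves enough.
\end{remark}

\subsection{Mixed Logit with Unbounded Coefficients}

With unbounded coefficients, mixed logit demand need not be analytic at the symmetric market. The next result covers normal coefficients, among others. It requires an exact fit and gives no rate.

\begin{theorem}\label{t:mixed}
Suppose that Assumption O(i) holds with $J\ge9$. Let $\sigma^*$ be a mixed logit whose mixing distribution $G$ has all moments and is determined by them. If a model in $\M_\infty$ has $\sigma=\sigma^*$ on $O$, then $F$ is Gumbel, with some scale $\lambda>0$, for almost every type with $\beta\ne0$. Moreover $\beta/\lambda\sim G$, where $\beta/\lambda=0$ if $\beta=0$. The two models therefore agree in every market and for every number of products.
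\end{theorem}

\section{Interpreting the Conditions and the Exponent}\label{s:interp}

This section concerns the additive model.

\subsection{The Role of Each Condition}

\begin{proposition}\label{p:fail}
Let $J\ge2$, and let $\sigma^*$ be generated by i.i.d.\ shocks from a Gumbel or normal distribution $F_*$. Let $\bar O\subset\R^J$ be compact. Let $v$ have distinct coordinates, and suppose no permutation of $v$, shifted by a constant, lies in $\bar O$. Then:
\begin{enumerate}
\item[(i)] if no market in $\bar O$ has two equal coordinates, some $\sigma\in\M_\infty$ equals $\sigma^*$ on $\bar O$ and differs from it at $v$;
\item[(ii)] there are two infinitely differentiable demand systems in $\M_\infty$ that agree on $\bar O$ and differ at $v$;
\item[(iii)] there is $c>0$ such that, for every finite $L\ge J$, some $\sigma\in\M_L$ equals $\sigma^*$ on $\bar O$ and has $|\sigma(v)-\sigma^*(v)|\ge cL^{-J}$.
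\end{enumerate}
For any $\delta>0$, these models can be chosen with marginals $F_*$ and with density relative to $F_*^{\otimes J}$ uniformly within $\delta$ of one. The constant $c$ may depend on $\delta$.
\end{proposition}

The examples thus lie in arbitrarily small divergence neighborhoods and respect location and scale normalizations. By (i), conditional independence permits essentially no extrapolation if products never tie. By (iii), exchangeability among the offered products is not enough, and polynomial dependence on $L$ is the right order. By (ii), exact identification can fail arbitrarily close to logit. Theorem~\ref{t:main} shows that the identified set is nevertheless small there.

\subsection{The Exponent for Logit}\label{s:logit}

The exponent produced by the proof of Theorem~\ref{t:main} deteriorates rapidly as $K$ grows or $O$ shrinks. For logit welfare calculations the truth is much better. Define the change in surplus from the symmetric market,
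\[
 S(v)=\E\big[\max_j(v_j+U_j)-\max_jU_j\big].
\]
The integrand is bounded, so no moments are needed. Let $\sigma^*$ and $S^*$ refer to logit, and let $O=(-r,r)^J$. The largest counterfactual share is $s=\max_j\sigma_j^*(v)$. The supremum of the shares on $O$ is $\bar s=e^{2r}/(e^{2r}+J-1)$.

\begin{theorem}\label{t:logit}
Let $J\ge4$, $r>0$ and $v\in\R^J$.
\begin{enumerate}
\item[(i)] For every $0<\alpha<\min\{1/2,1/(Js)\}$ there is $C$ such that every additive model in $\M_\infty$ satisfies
\[
 |S(v)-S^*(v)|\le C\big(\sup\nolimits_O|\sigma-\sigma^*|\big)^\alpha .
\]
\item[(ii)] If $s>1/J$, no such $C$ exists for $\alpha>\bar s/s$.
\end{enumerate}
\end{theorem}

Since $\bar s\to1/J$ as $r\to0$, the two exponents meet in this limit whenever $s\ge2/J$. The exponent is governed by concentration in the counterfactual market. A dominant product is bought even by consumers with very low shocks, and these shocks affect a nearly symmetric market only when all $J$ of them are low.

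\section{Inference}\label{s:inf}

We observe i.i.d.\ pairs $(X_i,Y_i)$, $i\le N$, where $\Pr(Y_i=j\mid X_i)=\sigma^0_j(X_i)$ and $\sigma^0\in\M_L$. Fix $p\in(0,1/2)$. Call an interval \emph{honest} if it has coverage at least $1-p$ for every $N$ and every model in the class.

\subsection{Inference Procedure 1: Projection}

Let $\mathcal A$ be the class of intersections of at most $J$ open half-spaces of $\R^{Jd}$, including the empty set and the whole space. In the spirit of Yatracos (1985), define
\[
 T_N(\sigma)=\max_j\sup_{A\in\mathcal A}\Big|\frac1N\sum_{i}1\{X_i\in A\}\big(1\{Y_i=j\}-\sigma_j(X_i)\big)\Big|
\]
and $c_N^2=(2N)^{-1}\log\big(2(J+1)(N+1)^{J(Jd+1)}/p\big)$. For $\kappa$ as in \eqref{e:kappa}, let $CS_N$ be the smallest closed interval containing $\{\kappa(\sigma):\sigma\in\M_L,\ T_N(\sigma)\le c_N\}$. An empty interval has length zero.

\begin{theorem}\label{t:ci}
$CS_N$ is honest. If the conditions of Theorem~\ref{t:main} hold and $X_i$ has a density bounded away from zero on $O$, then its length is
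\[
 O_p\Big(\big(\|\sigma^0-\sigma^*\|_O+1/L+(\log N/N)^{1/4}\big)^\alpha\Big).
\]
\end{theorem}

The interval does not use $\sigma^*$. With $L=\infty$ it shrinks polynomially at every analytic $\sigma^0$, and it remains valid if $\sigma^0$ is not analytic. Its endpoints solve infinite-dimensional convex programs, whose computation we do not address.

\subsection{Inference Procedure 2: A Local Experiment}

For logit, the proof of Theorem~\ref{t:logit} uses only two linear functionals of demand. An experimenter can estimate both by sample means.

\begin{theorem}\label{t:exp}
Consider the setting of Theorem~\ref{t:logit} and intervals for $S(v)$ that are honest over the additive models in $\M_\infty$.
\begin{enumerate}
\item[(i)] For every $0<\alpha<\min\{1/2,1/(Js)\}$, there are an i.i.d.\ design on $O$ and an honest interval whose length under logit is $O_p(N^{-\alpha/2})$.
\item[(ii)] If $s>1/J$, there is $c>0$ such that, for large $N$ and any i.i.d.\ design on $O$, every honest interval has length at least $cN^{-\bar s/(2s)}/\log N$ with probability at least $1/2-p$ under logit.
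\end{enumerate}
\end{theorem}

\section{Conclusion}

When shocks are conditionally i.i.d.\ and products overlap in the data, the in-sample error of an analytic demand model bounds its counterfactual error. The shape of the shock distribution is then a testable part of the specification, and symmetry across products takes the place of the neighborhood size. The results require continuous variation that includes ties, so they do not apply to CC's two empirical applications, which use fixed finite sets of moments. The best exponent for general reference models remains open, as does Theorem~\ref{t:mixed} with fewer than nine products.

\appendix
\section{Proofs of Main Results}

Constants $C$ and $c>0$ may change from line to line. They never depend on the model generating $\sigma$.

\subsection{Proofs for Section~\ref{s:main}}

Choose $r\in(0,1]$ so that the closed cube of radius $3r$ about the market in Assumption O lies in $O$. In case (i), let $z$ be that market. In case (ii), obtain $z$ from it by raising every characteristic of products 1 and 2 by $r$. Let $Q$ be the closed cube of radius $r$ about $z$. Define $\mathcal D'$ like $\mathcal D$, with $z_1$ in place of $x^\circ$.

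Fix one characteristic, write $b$ for its coefficient, and let $e_i\in\R^{Jd}$ be the unit vector for that characteristic of product $i$. For a step $a>0$, put $\Delta_if(x)=f(x-ae_i)-f(x)$. For a function on $\R$, put $\nabla_uF(t)=F(t+u)-F(t)$. For $k\ge1$ and $ka\le r$, define
\[
 \Gamma_\sigma(k,a)=\sup|\Delta_1^k\Delta_2^k\sigma|+a\sup|\Delta_1^{k-1}\Delta_2^k\sigma| ,
\]
where the suprema are over differences whose points all lie in $Q$. The first lemma bounds the roughness of demand in every market by its roughness at the overlap.

\begin{lemma}\label{l:key}
Suppose that Assumption O holds, $\sigma\in\M_\infty$ and $ka\le r$. Let
\[
 I=\E\Big[\frac1{|b|}\int_{U_0-z_1'\beta}^\infty|\nabla^k_{ab}F(t)|^J\,dt\,;\ b\ne0\Big].
\]
Then for every $x\in\mathcal D'$ and every product $i$,
\[
 \int_0^\infty|\Delta_i^k\sigma(x-\tau e_i)|^J\,d\tau\ \le\ I\ \le\ 2^{kJ}\,\Gamma_\sigma(k,a).
\]
\end{lemma}

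\begin{proof}
Let $Z$ be the highest utility among the alternatives other than $i$. For $j\ne i$,
\[
 \sigma_j(x-\tau e_i)=\E\big[1\{j\text{ attains }Z\}\,F(Z-x_i'\beta+\tau b)\big].
\]
Since $\sigma_i=1-\sum_{j\ne i}\sigma_j$, it follows that $|\Delta_i^k\sigma(x-\tau e_i)|\le\E|\nabla^k_{ab}F(Z-x_i'\beta+\tau b)|$. Types with $b=0$ contribute nothing. If there is an outside option, then $\beta\ge0$ and $x_i\le z_1$, so the argument of $F$ is at least $U_0-z_1'\beta$. Jensen's inequality and a change of variables give the first inequality.

For the second, measure utility relative to $z_1'\beta$, so that for $j\ge1$
\begin{equation}\label{e:ccp}
 \sigma_j(x)=\E\int_{U_0-z_1'\beta}^\infty\prod_{l\ge1,\,l\ne j}F\big(t+(z_1-x_l)'\beta\big)\,dF\big(t+(z_1-x_j)'\beta\big).
\end{equation}
For $b\ne0$ and $u>0$, Fubini's theorem gives the identity between measures in $t$
\begin{equation}\label{e:avg}
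 \int_0^u dF(t+\tau b)\,d\tau=|b|^{-1}|F(t+ub)-F(t)|\,dt .
\end{equation}

In case (ii), \eqref{e:ccp} and \eqref{e:avg} yield
\[
 \int_0^a\Delta_1^{k-1}\Delta_2^k\sigma_1(z-\tau e_1)\,d\tau
 =\E\Big[\frac1b\int_{U_0-z_1'\beta}^\infty(\nabla_{ab}^kF(t))^2\prod_{l\ge3}F\big(t+(z_1-z_l)'\beta\big)dt\,;\ b>0\Big].
\]
Here $(z_1-z_l)'\beta\ge rb\ge kab$. Each factor in the product is therefore at least $F(t+kab)\ge2^{-k}|\nabla^k_{ab}F(t)|$. Hence $I\le2^{k(J-2)}\Gamma_\sigma$.

In case (i), let $z^\theta=z-\theta r\sum_{l\ge4}e_l$ for $\theta\in\{0,1\}$. Then
\[
 \int_0^r\Delta_1^k\Delta_2^k\sigma_3(z^\theta-\tau e_3)\,d\tau
 =\E\Big[\frac1{|b|}\int(\nabla^k_{ab}F(t))^2\,|\nabla_{rb}F(t)|\,F(t+\theta rb)^{J-3}dt\,;\ b\ne0\Big].
\]
Monotonicity of $F$ gives $2^{-k}|\nabla_{ab}^kF(t)|\le|\nabla_{rb}F(t)|\le\max_\theta F(t+\theta rb)$ for either sign of $b$. Summing over $\theta$ gives $I\le2^{k(J-2)}\,2r\,\Gamma_\sigma$.
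\end{proof}

\begin{lemma}\label{l:cont}
Let $R\subset\R^n$ be a compact box containing a cube $R_0$ of side $r\le1$, both with edges parallel to the axes. Let $B\ge1$ and $\lambda\in(0,1]$. There are $C$ and $\theta\in(0,1]$ with the following property. Suppose that $0<\varepsilon<1$, that $|D|\le\varepsilon$ on $R_0$, and that
\[
 |\Delta^kD|\le B^k\big((ka)^{\lambda k}+\varepsilon^\lambda\big)
\]
for every $k\ge1$ and every $k$th coordinate difference with step $a\le r/k$ whose points lie in $R$. Then $|D|\le C\varepsilon^\theta$ on $R$.
\end{lemma}

\begin{proof}
Choose $\rho\in(0,r]$ with $4B\rho^\lambda\le1/e$. Suppose that $|D|\le C_1\varepsilon^{\theta_1}$, with $\theta_1\le\lambda$, on a coordinate segment of length $\rho$ in $R$. Let $y\in R$ lie on the same line, at most $\rho$ beyond the segment. For any $k$, there is a progression with step $\rho/k$ whose terms $0,\dots,k-1$ lie in the segment and whose term $m$ is $y$, with $k\le m<2k$. Let $f(i)$ be the value of $D$ at term $i$. Newton's formula is
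\[
 f(m)=\sum_{i<k}\binom mi\nabla_1^if(0)+\sum_{l=0}^{m-k}\binom{m-1-l}{k-1}\nabla_1^kf(l).
\]
The coefficients in the second sum add up to $\binom mk\le4^k$. With $B_1=\max\{9,4B\}$, we obtain
\[
 |D(y)|\le9^kC_1\varepsilon^{\theta_1}+(4B)^k(\rho^{\lambda k}+\varepsilon^\lambda)\le(C_1+1)B_1^k\varepsilon^{\theta_1}+e^{-k}.
\]
Put $\theta_2=\theta_1/(1+\log B_1)$ and $k=\lceil\theta_2\log(1/\varepsilon)\rceil$. Then $|D(y)|\le C_2\varepsilon^{\theta_2}$. Finitely many such steps extend $R_0$ across $R$ in the first coordinate, then in the second, and so on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $n=Jd$. In Steps 1 to 3, $\sigma\in\M_\infty$ and $\varepsilon>0$ is any upper bound on $\|\sigma-\sigma^*\|_O$. Since $|\sigma-\sigma^*|\le1$, we may assume $\varepsilon$ is small.

\underline{Step 1:} Smoothing. For $0<h\le r$, let $\sigma^h(x)$ and $\sigma^{*h}(x)$ be the averages of $\sigma$ and $\sigma^*$ over $x+[-h,h]^n$. Then $\sigma^h\in\M_\infty$, because it is generated by the shocks $U_j+\xi_j'\beta$ with $\xi_j$ i.i.d.\ uniform on $[-h,h]^d$. Also, $\sigma^h$ is $1/h$-Lipschitz in each coordinate, and $|\sigma^h-\sigma^{*h}|\le h^{-n}\varepsilon$ on $Q$.

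Fix a compact box $R\subset\mathcal D'$ containing $R_0=z-[0,r]^n$ and the closed $r$-neighborhood of $K$. By analyticity, the derivatives of $\sigma^{*h}$ of order $k\ge1$ are bounded on $R\cup Q$ by $(Ck)^k$, uniformly in $h$. Therefore
\begin{equation}\label{e:gamma}
 \Gamma_{\sigma^h}(k,a)\le(Cka)^{2k}+2\cdot4^kh^{-n}\varepsilon .
\end{equation}

\underline{Step 2:} Continuation. For $x\in R$, the function $g(\tau)=|\Delta_i^k\sigma^h(x-\tau e_i)|$ is $2^k/h$-Lipschitz. Hence $\int_0^\infty g^J\ge2^{-J-k-1}h\,g(0)^{J+1}$. Lemma~\ref{l:key} and \eqref{e:gamma} now give
\[
 |\Delta_i^k(\sigma^h-\sigma^{*h})|\le h^{-n-1}B^k\big((ka)^{\lambda k}+\varepsilon^\lambda\big),\qquad\lambda=\frac1{J+1},
\]
for differences within $R$. The constant $B$ is independent of $h$, $k$ and $\varepsilon$, and the bound holds for every characteristic and product. Apply Lemma~\ref{l:cont} to each component of $h^{n+1}(\sigma^h-\sigma^{*h})$. It gives $|\sigma^h-\sigma^{*h}|\le Ch^{-n-1}\varepsilon^\theta$ on $R$. With $h=\varepsilon^{\theta/(n+2)}$,
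\begin{equation}\label{e:smooth}
 |\sigma^h-\sigma^*|\le Ch\ \text{ on }R,\qquad h^{-n}\varepsilon\le h .
\end{equation}

\underline{Step 3:} Removing the smoothing. In case (ii), each $\sigma_j$ is monotone in every coordinate. So $\sigma_j^h(x^-)\le\sigma_j(x)\le\sigma_j^h(x^+)$ for suitable points $x^\pm$ with $|x^\pm-x|=h$. By \eqref{e:smooth}, $|\sigma-\sigma^*|\le Ch$ on $K$.

In case (i), let $q$ be the largest mass that $F$ gives to an interval of length $4h\|\beta\|_1$. If $\beta=0$, then $q=0$ by continuity. Smoothing moves each utility by at most $h\|\beta\|_1$, so it changes the choice only if two utilities are within $2h\|\beta\|_1$. Hence $|\sigma-\sigma^h|\le J^2\E q$ everywhere.

To bound $\E q$, put $a=\sqrt h$. For a type with $\beta\ne0$, let $b$ be a coefficient of largest absolute value. The smoothed distribution $F^h$ gives mass at least $q$ to an interval of length $6h\|\beta\|_1$, which is at most $a|b|/2$ for small $h$. Thus $|b|^{-1}\int|\nabla_{ab}F^h|^J\ge aq^J/2$. Apply Lemma~\ref{l:key} to $\sigma^h$ with $k=1$ and sum over characteristics. By \eqref{e:gamma} and \eqref{e:smooth}, $a\,\E q^J\le Ch$, so $\E q\le Ch^{1/(2J)}$. This proves the theorem for $L=\infty$.

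\underline{Step 4:} Finite $L$. We use the sampling argument of Diaconis and Freedman (1980). Given $(\beta,U_0,U_1,\dots,U_L)$, draw $J$ shocks from $U_1,\dots,U_L$ with replacement and add independent $N(0,\tau^2)$ noise. The resulting demand $\tilde\sigma^\tau$ belongs to $\M_\infty$. With probability at least $1-J^2/L$ the indices are distinct. Given that event, the drawn shocks have the original joint distribution with $(\beta,U_0)$. Since ties have probability zero, $\limsup_{\tau\to0}|\tilde\sigma^\tau(x)-\sigma(x)|\le J^2/L$ for every $x$. Apply the result for $L=\infty$ to $\tilde\sigma^\tau$ and let $\tau\to0$, using the reverse Fatou lemma on $O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mixed}]
\underline{Step 1:} $F$ is smooth. Since $G$ has all moments, $\sigma^*$ is infinitely differentiable. Fix a characteristic. For every $k$ and all $a\le r/k$, Lemma~\ref{l:key} gives
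\begin{equation}\label{e:besov}
 \E\big[|b|^{-1}\|\nabla_{ab}^kF\|_{L^J}^J\,;\ b\ne0\big]\le C_ka^{2k}.
\end{equation}
Take $k=3J$, multiply by $a^{-5J-1}$ and integrate over $a$. For almost every type with $b\ne0$, the function $u^{-5J-1}\|\nabla_u^kF\|^J_{L^J}$ is then integrable near zero. So $F$ is locally in the Besov space $B^5_{J,J}$, which embeds in $C^4$ because $5-1/J>4$ (Triebel, 1983, Sections 2.5.12 and 2.7.1).

\underline{Step 2:} $F$ is Gumbel. With $\varrho=F'/F$, define
\[
 P(F)=F^2F'F'''-F(F')^2F''+(F')^4-F^2(F'')^2=F^4\big(\varrho\varrho''-(\varrho')^2\big),
\]
where the last form applies if $F>0$. This vanishes for Gumbel distributions. Let $P_a$ be the same polynomial with $F^{(i)}$ replaced by $a^{-i}\nabla_{ab}^iF$. It is a linear combination of products of four values $F(t+lab)$, $0\le l\le3$, with coefficients depending only on $a$. By \eqref{e:ccp}, for $3a\le r$ the quantity
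\[
 \E\int P_a^2\,F^{J-9}\,dF
\]
is a fixed linear combination of values of $\sigma_J$ on $O$. It is therefore the same in the two models.

As $a\to0$, $P_a\to b^4P(F)$ pointwise. In the reference model $|P_a|\le Cb^4$, so the quantity tends to zero by dominated convergence. Now apply Fatou's lemma in the other model. For almost every type with $b\ne0$, we get $P(F)=0$ wherever $F'>0$.

On each component of $\{F'>0\}$, then, $\log\varrho$ is affine. At a finite endpoint both $\varrho$ and $F$ would have positive limits, contradicting $F'=0$ there. So the component is $\R$. Since $-\log F(t)=\int_t^\infty\varrho$ is finite, $\varrho$ is a decreasing exponential and $F$ is Gumbel. Repeating this for each characteristic covers almost every type with $\beta\ne0$. Types with $\beta=0$ choose uniformly. Thus $\sigma$ is a mixed logit, with mixing distribution $\tilde G$ equal to the law of $\beta/\lambda$.

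\underline{Step 3:} $\tilde G=G$. The left side of \eqref{e:besov} is unchanged by shifting or rescaling a type's utilities, so take $F$ to be standard Gumbel. For $u\ge u_k$ large enough, $\nabla_u^kF(t)\ge1/2$ whenever $u/3\le t+ku\le2u/3$. Hence \eqref{e:besov} gives $\tilde G(|b|\ge u_k/a)\le C_k'a^{2k-1}$ for every $k$, and $\tilde G$ has all moments.

We finish as in Fox et al.\ (2012). Moving only product 1, by $y\in\R^d$, gives $\int g(y'\beta)\,d\tilde G=\int g(y'\beta)\,dG$ for small $y$. Here $g(u)=1/(1+\zeta)$ and $\zeta=(J-1)e^{-u}$. By induction, $g^{(k)}=\zeta A_k(\zeta)/(1+\zeta)^{k+1}$ for $k\ge1$, where $A_k$ is a polynomial with integer coefficients and constant term $\pm1$. The integer $J-1\ge2$ cannot be a root, so $g^{(k)}(0)\ne0$. Differentiating at $y=0$ shows that $\tilde G$ and $G$ have the same moments.
\end{proof}

\subsection{Proofs for Section~\ref{s:interp}}

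\begin{proof}[Proof of Proposition~\ref{p:fail}]
Take smooth functions $g_1,\dots,g_J$ supported in $(-\rho,\rho)$ with $\int g_1'g_2\cdots g_J\ne0$. Define
\[
 \Phi(u)=\sum_{\pi}\prod_lg_{\pi(l)}(u_l+v_{\pi(l)}),\qquad\Psi(x)=\int\Phi(t-x_1,\dots,t-x_J)\,dt,
\]
where $\pi$ runs over permutations. The function $\Psi$ vanishes unless $x$ is within $\rho$ of a shifted permutation of $v$. For small $\rho$ it therefore vanishes near $\bar O$. Near $v$ only the identity permutation contributes, so $\partial_1\Psi(v)\ne0$. Adding $\tau\Phi$ to the joint distribution function of the shocks adds $-\tau\Psi$ to expected maximum utility, whose gradient is demand. Such a change alters demand at $v$ but not on $\bar O$.

For signs $\xi\in\{-1,1\}^J$, put $F_\xi(t)=F_*(t)+\tau\sum_j\xi_jg_j(t+v_j)$. For small $\tau$ this is a distribution function whose density relative to $F_*$ is uniformly $1+O(\tau)$. Draw $\xi$ with probabilities $2^{-J}(1\pm\prod_j\xi_j)$, and then draw shocks i.i.d.\ from $F_\xi$. This gives two models in $\M_\infty$ with marginals $F_*$ and smooth demand. Their joint distribution functions are $H(u)\pm\tau^J\Phi(u)$, where $H(u)=2^{-J}\sum_\xi\prod_lF_\xi(u_l)$. This proves (ii).

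If the $u_l$ are more than $2\rho$ apart, each sign enters at most one factor, so $H(u)=\prod_lF_*(u_l)$. Under the hypothesis of (i) and for small $\rho$, this applies to $u=(t-x_l)_l$ for all $t$ and all $x$ near $\bar O\cup\{v\}$. This proves (i).

For (iii), let $f=\partial_1\cdots\partial_J\Phi/\prod_lF_*'(u_l)$. It is bounded and symmetric, and it integrates to zero against $F_*$ in each argument. Give $(U_1,\dots,U_L)$ the density $1+\tau\binom LJ^{-1}\sum_{|A|=J}f(u_A)$ relative to $F_*^{\otimes L}$, with $\tau$ small and independent of $L$. This distribution is exchangeable. Its first $J$ coordinates have distribution function $\prod_lF_*(u_l)+\tau\binom LJ^{-1}\Phi(u)$.
\end{proof}

For Theorem~\ref{t:logit}, fix a continuous $F$ and put $\psi(y)=F(-\log y)$ for $y>0$. With $w_j=e^{v_j}$, the surplus for this type is
\begin{equation}\label{e:SF}
 S_F(v)=\int_0^\infty\Big(\psi(y)^J-\prod_j\psi(w_jy)\Big)\frac{dy}y .
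\end{equation}
Logit has $\psi(y)=e^{-y}$ and $S^*(v)=\log(J^{-1}\sum_jw_j)$. Let $\bar v$ be the mean of the $v_j$. For small $\rho>0$, define
\[
 \mathcal R(y,h)=\psi(y+hy)\psi(y-hy)-\psi(y)^2,\qquad V_F=\int_0^\rho\!\!\int_0^\infty\mathcal R(y,h)^2\,\psi(y)^{J-4}\,\frac{dy}y\,dh .
\]

\begin{lemma}\label{l:logit}
Let $J\ge4$. Fix finitely many vectors $v$, with largest logit shares $s(v)$, and let $\gamma<\min\{1,2/(Js(v))\}$ for each of them. For every sufficiently small $\rho$ there is $C$ such that, whenever $V_F\le\eta^2$ with $\eta>0$, some number $\pi$ satisfies
\[
 |S_F(v)-\bar v-\pi\,(S^*(v)-\bar v)|\le C\eta^\gamma\quad\text{for all of these }v .
\]
\end{lemma}

\begin{proof}
Constants may depend on $\rho$ and the vectors $v$. Since $|S_F(v)|\le|v|$, we may assume $\eta$ is small. The claim is invariant to adding a constant to $v$, so take $\max_jw_j=1$. Then $\sum_jw_j=1/s$ and $S^*(v)=-\log(Js)$. Write $\underline w=\min_jw_j$, $\Lambda=-\log\psi$, $m=\log(1/\eta)$ and $M=2(1-\rho)m/J$. The function $\Lambda$ is nonnegative and nondecreasing. Shifting $F$, we may assume $\Lambda(1)=M$.

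\underline{Step 1:} $\Lambda$ is nearly affine on short intervals. We use Whitney's inequality with the averaged modulus of smoothness (DeVore and Lorentz, 1993, Chapter 6). For $f$ integrable on an interval $I$, it provides an affine $\ell$ with
\[
 \int_I|f-\ell|\le\frac C{|I|}\iint_{y\pm u\in I}|f(y+u)+f(y-u)-2f(y)|\,du\,dy .
\]
Let $q=(1+\rho)^{-1/2}$. For $i\ge0$, let $I_i=[q^{i+2},q^i]$ and $\epsilon_i=\eta e^{J\Lambda(q^i)/2}$. The $\epsilon_i$ are nonincreasing and lie in $[\eta,\eta^\rho]$. On $I_i$, a second difference of $\Lambda$ is at most $e^{2\Lambda(q^i)}|\mathcal R|$ in absolute value. By the Cauchy--Schwarz inequality, there is $\ell_i(y)=A_i+B_iy$ such that the mean of $|\Lambda-\ell_i|$ on $I_i$ is at most $C\epsilon_i$.

We may take $B_i>0$. Otherwise monotonicity of $\Lambda$ forces $|B_i||I_i|\le C\epsilon_i$, and we can rotate the line about its midpoint to have slope $\eta$. Comparing neighboring lines on their common interval gives
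\begin{equation}\label{e:chain}
 |A_i-A_{i+1}|+q^i|B_i-B_{i+1}|\le C\epsilon_i .
\end{equation}

\underline{Step 2:} One line serves for all relevant intervals. Let $i_*$ be the first index with $q^{i_*}\le1/m$, and write $\ell(y)=A+By$ for $\ell_{i_*}$. We have $B_0\le Cm$, and so $B\le Cm$ by \eqref{e:chain}. For the $O(m)$ intervals that meet $[\eta^3,1]$, summing \eqref{e:chain} gives
\begin{equation}\label{e:mean}
 \frac1{|I_i|}\int_{I_i}|\Lambda-\ell|\le Cm\,\epsilon_{\min(i,i_*)}\le Cm\eta^\rho .
\end{equation}
By monotonicity, a deviation of size one at a point persists at size $1/2$ on an adjacent interval of relative length $c/m$. For small $\eta$, \eqref{e:mean} therefore implies
\begin{equation}\label{e:point}
 \Lambda\ge\ell-1\ \text{ on }[\eta^2,1],\qquad\Lambda\le\ell+1\ \text{ on }[\eta^2,1-\rho/8].
\end{equation}
In particular, $A\ge-2$ and $B\le M+3$.

Some pair $y\in[1-\rho/4,1-\rho/8]$, $h\in[\rho/2,\rho]$ has $|\mathcal R(y,h)|\le\psi(y)^2/2$. Otherwise $\eta^2\ge ce^{-JM}=c\eta^{2-2\rho}$, which is false for small $\eta$. For that pair $y+hy\ge1$, so \eqref{e:point} gives
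\begin{equation}\label{e:top}
 M\le\Lambda(y+hy)\le2\Lambda(y)-\Lambda(y-hy)+\log2\le A+(1+\rho)B+4 .
\end{equation}
Write $\lesssim$ for an inequality up to a factor $Cm^C\eta^{-C_0\rho}$, where $C_0$ depends only on $J$. Then $e^{J\rho B}\lesssim1$. Using \eqref{e:top} for $i=0$ and \eqref{e:point} for $i\ge1$, we obtain from \eqref{e:mean}
\begin{equation}\label{e:weighted}
 \frac1{|I_i|}\int_{I_i}|\Lambda-\ell|\lesssim\eta\,e^{J\ell(y)/2}\quad\text{for every }y\in I_i .
\end{equation}

\underline{Step 3:} $\Lambda$ is nearly flat below $\eta$. Let $o_i=\Lambda(q^i)-\Lambda(q^{i+1})$. It is at most the mean of $\Lambda$ on $I_{i-2}$ minus its mean on $I_{i+1}$. For all $i\ge i_*+2$, \eqref{e:chain} therefore gives
\[
 o_i\le C\Big(q^iB+\sum_{l=i_*}^iq^{i-l}\epsilon_l\Big).
\]
Also $o_{i_*}$ and $o_{i_*+1}$ are bounded, by \eqref{e:point}. Since $q^{i_*}B\le C$ and $\epsilon_l\le\eta^\rho$, we get $\Lambda(q^l)-\Lambda(q^i)\le C+C\eta^\rho(i-l)$ for $i_*\le l\le i$. For small $\eta$ this implies $\epsilon_l\le Cq^{-(i-l)/2}\epsilon_i$. Substituting back gives $o_i\le C(q^iB+\epsilon_i)$. An interval $[\underline wy,y]$ is covered by boundedly many steps, so
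\begin{equation}\label{e:flat}
 \psi(\underline wy)^{J-1}\big(\Lambda(y)-\Lambda(\underline wy)\big)\le Cm\eta\quad\text{for }y\le\eta .
\end{equation}

\underline{Step 4:} Integration. Put $\pi=e^{-JA}$, which is bounded and does not depend on $v$. Define
\[
 H(y)=\prod_j\psi(w_jy)-\psi(y)^J,\qquad H^\circ(y)=\pi\big(e^{-By/s}-e^{-JBy}\big).
\]
Against $dy/y$, the function $H$ integrates to $-S_F(v)$, and $H^\circ$ integrates to $\pi\log(Js)=-\pi S^*(v)$. We compare them on three ranges.

On $[\eta,1]$, \eqref{e:point} gives $|H-H^\circ|\le Ce^{-JA-By/s}\big(|\Lambda-\ell|(y)+\sum_j|\Lambda-\ell|(w_jy)\big)$. Summing \eqref{e:weighted} over intervals yields
\[
 \int_\eta^1|H-H^\circ|\frac{dy}y\lesssim\eta\max_{0\le y\le1}e^{-JA/2+By(J/2-1/s)}\lesssim\eta^{\min\{1,\,2/(Js)\}}.
\]

On $(1,\infty)$, let $\Pi(y)=\prod_j\psi(w_jy)$. Then $0\le H(y)\le\Pi(y)-\Pi(y/\underline w)$, so the integral of $H$ is at most $\Pi(1)\log(1/\underline w)$. By \eqref{e:point} and \eqref{e:top}, $\Pi(1)\le Ce^{-JA-B/s}\le Ce^{-(A+B)/s}\lesssim\eta^{2/(Js)}$. The same bound applies to $H^\circ$.

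On $(0,\eta)$, the integral of $H^\circ$ is at most $CB\eta$. Write
\[
 H=\frac1J\sum_j\big(\psi(w_jy)^J-\psi(y)^J\big)-E(y),\qquad E(y)=\frac1J\sum_j\psi(w_jy)^J-\prod_j\psi(w_jy).
\]
The first term integrates to $J^{-1}\sum_j\int_{w_j\eta}^\eta(1-\psi^J)\,dy/y$. By \eqref{e:point} and \eqref{e:weighted}, this is $-\bar v(1-\pi)$ with an error $\lesssim\eta$. The polynomial defining $E$ vanishes to second order when its arguments coincide, so
\[
 0\le E(y)\le C\psi(\underline wy)^{J-2}\big(\psi(\underline wy)-\psi(y)\big)^2\le Cm\eta\,\big(\psi(\underline wy)-\psi(y)\big),
\]
using \eqref{e:flat}. The last factor integrates to at most $\log(1/\underline w)$.

Adding the three ranges gives $|S_F(v)-\pi S^*(v)-(1-\pi)\bar v|\lesssim\eta^{\min\{1,2/(Js)\}}$. The lemma follows once $\gamma+C_0\rho$ is less than this exponent for each $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:logit}]
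For (i), choose a nonconstant $v^0\in O$ with $s(v^0)\le2/J$. By Jensen's inequality $S^*(v^0)>\bar v^0$. Put $\vartheta=(S^*(v)-\bar v)/(S^*(v^0)-\bar v^0)$. Apply Lemma~\ref{l:logit} to $v$ and $v^0$, with $\gamma=2\alpha$ and $|\log(1-\rho)|<r$. Eliminate $\pi$, let $\eta^2\downarrow V_F$, and average over types. By Jensen's inequality,
\begin{equation}\label{e:cert}
 |S(v)-\bar v-\vartheta\,(S(v^0)-\bar v^0)|\le CV^\alpha,\qquad V=\E V_F .
\end{equation}

Let $v^h\in O$ have first coordinates $\log(1+h),\log(1-h)$ and zeros elsewhere. Let $v^{hh}\in O$ have this pair twice and zeros elsewhere. Expanding $\mathcal R^2$ and using \eqref{e:SF} gives
\begin{equation}\label{e:V}
 V=\int_0^\rho\big(2S(v^h)-S(v^{hh})\big)\,dh .
\end{equation}
Under logit $V=0$. Let $\varepsilon=\sup_O|\sigma-\sigma^*|$. Since $\partial_jS=\sigma_j$ and $S(0)=0$, we have $|S-S^*|\le C\varepsilon$ on $O$. Hence $V\le C\varepsilon$, and \eqref{e:cert} proves (i).

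For (ii), start from Gumbel shocks and a large number $y_0$. Replace each shock below $t_0=-\log y_0$ by an independent uniform draw from $[t_0-e^{-Jy_0},t_0]$. The new shocks are i.i.d.\ and continuous. In market $x$, the choice can change only if the original maximum utility is at most $\max_jx_j+t_0$. That event has probability $e^{-y_0/s(x)}$. Expected maximum utility rises by $\int_{y_0}^\infty e^{-y/s(x)}\,dy/y+O(e^{-Jy_0})$. Since $s(0)=1/J<s$, for large $y_0$ we obtain
\begin{equation}\label{e:lower}
 \sup_O|\sigma-\sigma^*|\le e^{-y_0/\bar s},\qquad S(v)-S^*(v)\ge ce^{-y_0/s}/y_0 .
\end{equation}
Let $y_0\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{s:inf}}

\begin{proof}[Proof of Theorem~\ref{t:ci}]
By Sauer's lemma, $\mathcal A$ picks out at most $(N+1)^{J(Jd+1)}$ subsets of the sample. Hoeffding's inequality, conditional on the $X_i$, gives $\Pr(T_N(\sigma^0)>c_N)\le p$. This proves honesty. The same argument gives $T_N(\sigma^0)=O_p(c_N)$.

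For given latent variables, the markets in which $j$ is the unique best choice form a set in $\mathcal A$. So each $\sigma_j$ is a mixture of indicators of such sets. Writing $P_N$ and $P$ for the empirical and true distributions of $X$, it follows that
\[
 P_N(\sigma_j-\sigma_j^0)^2\le2\sup_{A\in\mathcal A}|P_N1_A(\sigma_j-\sigma_j^0)|\le2\big(T_N(\sigma)+T_N(\sigma^0)\big).
\]
The function $(\sigma_j-\sigma^0_j)^2$ is a signed mixture, of total mass at most four, of indicators of sets $A\cap A'$. These sets form a VC class, so $(P_N-P)(\sigma_j-\sigma_j^0)^2=O_p(N^{-1/2})$ uniformly in $\sigma$. By the density bound, $\|\sigma-\sigma^0\|_O=O_p(c_N^{1/2})$ uniformly over $\sigma$ with $T_N(\sigma)\le c_N$. Now apply Theorem~\ref{t:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
For (i), independently draw $h$ uniformly from $(0,\rho)$, $t$ uniformly from $(0,1)$, and one of three equally likely arms. Let $u$ be $v^0$, $v^h$ or $v^{hh}$ according to the arm. Offer the market $tu\in O$ and record $u_Y$, the coordinate of $u$ for the chosen product. This variable is bounded, and
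\[
 \E[u_Y\mid u]=\int_0^1\sum_ju_j\sigma_j(tu)\,dt=S(u).
\]
By \eqref{e:V}, $S(v^0)$ and $V$ thus have unbiased estimators $\hat S$ and $\hat V$ that are means of bounded i.i.d.\ variables. By Hoeffding's inequality there is $C_p$ such that both errors are at most $\epsilon_N=C_pN^{-1/2}$ with probability at least $1-p$. By \eqref{e:cert}, the interval
\[
 \bar v+\vartheta(\hat S-\bar v^0)\ \pm\ \big(\vartheta\epsilon_N+C(\hat V+\epsilon_N)_+^\alpha\big)
\]
is honest. Under logit $V=0$, so its length is $O_p(N^{-\alpha/2})$.

For (ii), use the model in \eqref{e:lower}. Logit probabilities are bounded away from zero on $O$, so the $\chi^2$ divergence per observation is at most $Ce^{-2y_0/\bar s}$. Take $y_0=(\bar s/2)\log N+C'$, with $C'$ so large that the total variation distance between the two sample distributions is at most $1/2-p$. Under logit, an honest interval then contains both values of $S(v)$ with probability at least $1/2-p$. By \eqref{e:lower}, these values differ by at least $cN^{-\bar s/(2s)}/\log N$.
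\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Allen, R. and J. Rehbeck (2020). Identification of random coefficient latent utility models. arXiv:2003.00276.
\item Berry, S. T. and P. A. Haile (2009). Nonparametric identification of multinomial choice demand models with heterogeneous consumers. NBER Working Paper 15276.
\item Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.
\item Christensen, T. and B. Connault (2023). Counterfactual sensitivity and robustness. \emph{Econometrica} 91, 263--298. arXiv:1904.00989.
\item Chung, F. R. K., R. L. Graham and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.
\item Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics} 19, 297--331.
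\item DeVore, R. A. and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\item Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8, 745--764.
\item Fox, J. T. (2021). A note on nonparametric identification of distributions of random coefficients in multinomial choice models. \emph{Annals of Economics and Statistics}.
\item Fox, J. T., K. Kim, S. P. Ryan and P. Bajari (2012). The random coefficients logit model is identified. \emph{Journal of Econometrics} 166, 204--212.
\item Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. \emph{Bernoulli} 28, 504--524.
\item Gualdani, C. and S. Sinha (2023). Partial identification in matching models for the marriage market. \emph{Journal of Political Economy} 131.
\item Ichimura, H. and T. S. Thompson (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. \emph{Journal of Econometrics} 86, 269--295.
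\item Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Annals of Mathematical Statistics} 22, 165--179.
\item Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97, 145--177.
\item Lov\'asz, L. and B. Szegedy (2011). Finitely forcible graphons. \emph{Journal of Combinatorial Theory, Series B} 101, 269--301.
\item Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.
\item McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, 105--142. Academic Press.
\item Norets, A. and X. Tang (2014). Semiparametric inference in dynamic binary choice models. \emph{Review of Economic Studies} 81, 1229--1262.
\item Scheid, A., J. Wan, G. Aridor, N. Kallus and A. Bibaut (2026). Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.
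\item Torgovitsky, A. (2019). Partial identification by extending subdistributions. \emph{Quantitative Economics} 10, 105--144.
\item Triebel, H. (1983). \emph{Theory of Function Spaces}. Birkh\"auser.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.
\item Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology} 15, 109--144.
\end{list}

\end{document}
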